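# When Unbounded Label Noise Meets Many Clusters: The Cost of Correcting a Source Model on Collinear Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-free domain adaptation (SFDA) trains on pseudo-labels produced by a source model. Yi et al. (2023) showed that this label noise is *unbounded*. They argued, on a two-cluster model, that early-time training nevertheless corrects it as it corrects bounded noise. We study how far such a guarantee can extend.

Our model has $K$ thin Gaussian clusters of inverse-polynomial width, centered on a line in $\mathbb R^d$. The domain shift rotates the line by an angle $\theta\le0.49\pi$. For $K\theta\gtrsim\log K$ and $d\gtrsim K^3$, we construct a target with noise rate about $\theta/\pi$ on which a statistical query algorithm can noticeably improve on the source model only with exponentially many queries in $d/K^2$, or with the precision of about
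$$\exp\big(2K\operatorname{arccosh}(\sec^2\theta)\big)$$
samples. Yet if the same errors are reshuffled within each cluster, the noise becomes bounded and one gradient step corrects it. We give an algorithm that matches the lower bound up to polynomial factors whenever the clusters are thin enough and their centers are polynomially bounded. Under the continuous LWE assumption and with polynomially many clusters, no polynomial-time method improves on the source model by a prescribed inverse-polynomial amount.

## 1 Introduction

In SFDA, a learner receives a source classifier and unlabeled target data. Yi et al. (2023) treat this task as learning with label noise (LLN). They observe that pseudo-labels can be wrong with probability close to one on a whole region, and that noise-robust losses fail there. Their remedy is the early-time training phenomenon (ETP). For two concentrated Gaussian clusters and a particular unbounded noise of rate below one half, their ETP theorem asserts that early-stopped gradient descent corrects almost every mislabeled sample.

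This suggests that unbounded noise only calls for a different training method. One might hope for a general theorem: if the clusters are well separated, the classes are linearly separable, and most pseudo-labels in every cluster are right, then some efficient method corrects the rest.

We give lower bounds against this hope. They are motivated by an experiment in Appendix H of Yi et al., which replaces the source model's errors by random ones on the same data. We make a similar replacement while keeping the error rate of every cluster fixed, and the cost of learning drops from exponential to polynomial.

Our contributions concern mixtures of thin collinear clusters under a rotation:

1. We separate bounded from unbounded noise on one target distribution. The separation is unconditional for statistical query (SQ) algorithms (Theorem 3.1 and Lemma 3.2).
2. Under a cryptographic assumption, we prove hardness for all polynomial-time algorithms (Theorem 3.3).
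3. We give an algorithm that attains the exponent of the SQ lower bound, including its constant (Theorem 4.1). At noise rate $\epsilon$, the boundary of polynomial SQ complexity lies at $K\epsilon\asymp\log d$.

## 2 Related Work

**Early learning and pseudo-labels.** Liu et al. (2020) proved early learning for two Gaussians with random label flips and introduced early-learning regularization (ELR). Buna et al. (2026) study the minimax optimality of early stopping in Gaussian mixtures with random flips. Frei et al. (2022) show that self-training turns a weak pseudo-labeler into a near-optimal one on two-component isotropic mixtures. Wei et al. (2021) treat general clusters under an expansion condition, but their guarantee concerns the minimizer of an objective and not the cost of finding it. We know of no earlier tight computational bound for improving a given accurate classifier on a Gaussian mixture.

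**Hidden-direction lower bounds.** The closest work is the "parallel pancakes" construction of Diakonikolas et al. (2017), which gives an SQ lower bound of $d^{\Omega(K)}$; see also Diakonikolas et al. (2025). Bruna et al. (2021) gave a cryptographic counterpart, whose rejection-sampling idea we adapt. Our correlation argument follows Feldman et al. (2017).

These lower bounds give the learner no information about the hidden direction. A source model reveals it up to a small angle, and Theorem 4.1 shows that $d^{\Omega(K)}$ is then false. Our algorithm uses the Stein identity behind non-Gaussian component analysis (Blanchard et al., 2006). Its analysis uses Stein's method of normal approximation.

**Quadrature.** Wu and Verdú (2010) and Ma et al. (2024) study how well finite mixtures approximate a Gaussian, and the latter determine the order of the exponent. Rescaled Gauss–Hermite rules were studied by Karvonen and Särkkä (2019) and Karvonen et al. (2021). We use such a rule as a tool, together with the classical device of a squared polynomial vanishing at the nodes. We prove the estimates that we need.

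## 3 Label Noise in SFDA with Many Clusters

Throughout, $c,C>0$ are absolute constants that may change between occurrences. The variable $g$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We assume $d\ge4$, $K\ge2$, $0<\sigma\le1/2$ and $0<\theta\le0.49\pi$, and we put $b=\sqrt{1-\sigma^2}$.

**The two domains.** A *profile* is a symmetric distribution $A=\sum_kw_k\delta_{a_k}$ on at most $K$ nonzero reals. Write $\gamma=\min_k|a_k|$ and $M=\max\{1,\max_k|a_k|\}$. For a unit vector $\mu$, define $\mathcal D_\mu$ by
$$a\sim A,\qquad y=\operatorname{sign}(a),\qquad x\sim\mathcal N\big(ba\mu,\ I_d-b^2\mu\mu^\top\big).$$
Each cluster has width $\sigma$ along $\mu$ and width one in the orthogonal directions. This is a linear image of a mixture of spherical clusters of width $\sigma$. For $K=2$, it is the data model of the ETP theorem in other coordinates.

The source is $\mathcal D_{\mu_S}$ and the target is $\mathcal D_{\mu_T}$, where
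$$\mu_T=\cos\theta\,\mu_S+\sin\theta\,v$$
for an unknown unit vector $v\perp\mu_S$. The learner knows the Bayes classifier of the source, $f_S(x)=\operatorname{sign}(\mu_S^\top x)$. The pseudo-label is $\tilde y=f_S(x)$.

Let $\operatorname{err}$ denote target error, and let $\epsilon=\operatorname{err}(f_S)$ be the noise rate. For a unit vector $\nu$ and $\rho=b\,\nu^\top\mu_T$,
$$\nu^\top x\overset{d}{=}\rho a+\sqrt{1-\rho^2}\,g,\qquad \operatorname{err}\big(\operatorname{sign}(\nu^\top\cdot)\big)=\mathbb E\,\Phi\Big(-\frac{\rho|a|}{\sqrt{1-\rho^2}}\Big).\tag{1}$$
In particular, if $\sigma\le\delta\le0.01$ and $\nu$ is within angle $\delta$ of $\mu_T$, its error is at most $\exp(-\gamma^2/(8\delta^2))$.

The pseudo-label noise is unbounded in the sense of Yi et al. On the region $\{\mu_S^\top x<0,\ \mu_T^\top x\ge b\gamma\}$, comparing the clusters at $a$ and $-a$ gives $\Pr[\tilde y\ne y\mid x]\ge1-e^{-2b^2\gamma^2/\sigma^2}$.

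**Statistical queries.** Given $\phi:\mathbb R^d\to[0,1]$ with target mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns any value within
$$\max\Big\{1/n,\ \sqrt{p(1-p)/n}\Big\}$$
of $p$. This is the precision of an average over $n$ samples. Queries may use pseudo-labels, since $f_S$ is known. Define
$$\Lambda(\theta)=2\operatorname{arccosh}(\sec^2\theta).$$
We have $2\theta\le\Lambda(\theta)\le C\theta$, and $\Lambda(\theta)\sim2\sqrt2\,\theta$ as $\theta\to0$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. If $K$ is even and $K\theta\ge C_0\log K$, there is a profile $A^\star$ such that, for every $\sigma\le1/K$:*

*(a) The $K$ atoms lie in $[-2\sqrt K,2\sqrt K]$ and are at least $c\sqrt{\theta/K}$ apart. The noise rate satisfies $|\epsilon-\theta/\pi|\le C\sqrt{\theta/K}$. The mislabeled fraction of each cluster is at most $\frac12-c/\sqrt{K\theta}$.*

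*(b) Let $d\ge C_0K^3$, let $v$ be uniformly random, and let*
$$n\le cK^{-2}e^{K\Lambda(\theta)}.$$
*There is a valid $\mathrm{VSTAT}(n)$ oracle against which every algorithm making at most $Q$ queries outputs a classifier $\hat h$ with*
$$\mathbb E\operatorname{err}(\hat h)\ \ge\ \epsilon-\frac Q\sigma\,e^{-d/(4K^2)}.$$
*This holds even if the algorithm knows $A^\star$, $\sigma$ and $\theta$.*

The proof is in Appendix B. The classifier $\hat h$ is arbitrary. Up to the last term, it must on average spoil a correct pseudo-label for each wrong one that it corrects. Source data would not help, since the algorithm already knows the source distribution.

**The same errors as bounded noise.** Define the *reshuffled label* $\tilde y'=f_S(x')$, where $x'$ is an independent draw from the cluster of $x$. The triples $(a,y,\tilde y)$ and $(a,y,\tilde y')$ have the same law. For $A^\star$, however, $\Pr[\tilde y'\ne y\mid x,y]\le\frac12-c/\sqrt{K\theta}$ everywhere, so the new noise is bounded.

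**Lemma 3.2.** *Let $0<\delta\le0.01$ and $\sigma\le\delta/(8K)$. Each of the following finds $\mu_T$ within angle $\delta$, with probability at least $0.99$:*

*(a) For $A^\star$, one gradient step from zero on the logistic loss, using $n\ge Cd/\delta^2$ samples with reshuffled labels.*

*(b) For any profile, an exhaustive search using $n\ge CKd\log K$ unlabeled samples.*

For example, fix $\theta=\pi/10$ and take $d=K^4$, $\delta=1/K$ and $\sigma=1/(8K^2)$. The noise rate tends to $10\%$ as $K$ grows. With reshuffled labels, one step reaches error $e^{-cK}$. With the original pseudo-labels, SQ algorithms with polynomial resources remain at $10\%$. Part (b) shows that the obstacle is computational.

To cover algorithms that inspect individual samples, we use continuous learning with errors (CLWE).

**CLWE assumption.** Let $v$ be a uniform unit vector in $\mathbb R^m$, and let $\beta=m^{-k}$ for any fixed $k\ge1$. No polynomial-time algorithm distinguishes, with inverse-polynomial advantage, independent samples
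$$(z,s),\qquad z\sim\mathcal N(0,I_m),\quad s=\sqrt m\,v^\top z+\beta g\pmod 1,$$
from samples in which $s$ is uniform and independent of $z$.

Bruna et al. (2021) prove that a distinguisher would give polynomial-time quantum algorithms for the lattice problems GapSVP and SIVP, within polynomial approximation factors.

**Theorem 3.3.** *Assume CLWE, and fix $\epsilon_0\in(0,0.49)$ and an integer $j\ge1$. For large $d$, there are a width $\sigma\ge1/\mathrm{poly}(d)$ and a profile with $\mathrm{poly}(d)$ atoms, at least $d^j\sigma$ apart, with the following properties. Every target with $|\theta-\pi\epsilon_0|\le d^{-j}$ has $\epsilon=\epsilon_0+O(d^{-j})$. No polynomial-time algorithm, given $\mu_S$ and unlabeled target samples, outputs an efficiently evaluable classifier with expected error at most $\epsilon-d^{-j}$ on all these targets.*

Appendices C and D prove Lemma 3.2 and Theorem 3.3.

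## 4 Learning with Unbounded Label Noise at the Optimal Exponent

The first gradient step on pseudo-labels computes a signed mean of the data, split at source score zero. Our algorithm tries every threshold. Write
$$u=\mu_S^\top x,\qquad z=x-u\mu_S,\qquad \ell=\delta/K.$$
A unit vector $\nu$ *passes* if $\nu^\top\mu_S>0$ and some $K$ intervals of length $\ell$ cover at least three quarters of the values $\nu^\top x_i$. Dynamic programming on the sorted values checks this in polynomial time.

**Algorithm 1 (threshold scan).** The inputs are $\mu_S$, $K$, $\delta$ and unlabeled samples $x_1,\dots,x_n$.

1. For every half-line $I$, form $\hat m_I=\frac1n\sum_i z_i\mathbf 1\{u_i\in I\}$. This gives at most $2n$ nonzero vectors.
2. For each of them, place a grid of angular mesh at most $\ell/16$, containing $\mu_S$, on the unit circle of $\operatorname{span}(\mu_S,\hat m_I)$.
3. Return any grid point that passes.

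**Theorem 4.1.** *Let $A$ be any profile, $0<\delta\le0.01$ and $\sigma\le\delta/(8K)$. Algorithm 1 runs in time $\mathrm{poly}(n,d,K,1/\delta)$. With probability at least $0.9$, it finds $\mu_T$ within angle $\delta$ in either of these cases:*

*(a) $n\ge(dKM/\delta)^C\,e^{K\Lambda(\theta)}$.*

*(b) $\pi\epsilon\le(1-\iota)\theta$ for some $\iota\in(0,1)$, and $n\ge C_\iota(dKM/\delta)^C$, where $C_\iota$ depends only on $\iota$.*

*In both cases, if $A$, $\sigma$ and $\theta$ are known, then $2d$ queries to $\mathrm{VSTAT}(n)$ achieve the same accuracy.*

The proof is in Appendix E. The last assertion shows that Theorem 3.1 is tight in its own oracle model, up to polynomial factors.

**The cost in terms of the noise rate.** Fix $\epsilon_0\in(0,0.49)$. Take $d,\delta,\sigma$ as in the example of Section 3, and consider all targets with $M\le K$ and $\epsilon\le\epsilon_0$. Part (a) handles $\theta\le\pi\epsilon_0/(1-\iota)$, and part (b) handles larger angles. Theorem 3.1 applies with $\theta$ just below $\pi\epsilon_0$. So as $K\to\infty$, the worst-case precision needed to find $\mu_T$ with polynomially many queries is
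$$n=\exp\big((1+o(1))\,K\Lambda(\pi\epsilon_0)\big).$$
The base of this exponential is about $2.5$ at $10\%$ noise and about $13.9$ at $25\%$ noise.

More generally, suppose that $K\le d^{1/4}$, that $\sigma\le\delta/(8K)$, and that $M$ and $1/\sigma$ are polynomial in $d$. Taking $\iota=1/2$ gives polynomial cost whenever $K\epsilon=O(\log d)$. Theorem 3.1 gives superpolynomial worst-case SQ cost when $K\epsilon/\log d\to\infty$ and $\theta\approx\pi\epsilon$ is in the allowed range.

## 5 Discussion on Existing Methods

Theorem 3.1 applies to gradient training with any architecture, loss and stopping rule, when the data enter through bounded averages known to the oracle's tolerance. It does not formally cover nearest-neighbor methods or the per-sample memory of ELR. Theorem 3.3 covers these, conditionally and with more clusters.

The results limit extensions of the ETP theorem and do not concern its original two-cluster setting. Our shift is a rotation, whereas Yi et al. use a translation. Our hard profile has unequal weights. It also matters that the clusters are thin only along an unknown direction, since for spherical collinear clusters the top principal component reveals the axis.

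## 6 Conclusion

Bounded and unbounded label noise can have exponentially different SQ complexity, even with identical data and identical error rates in every cluster. For thin collinear Gaussian clusters under a rotation, the worst-case cost of correcting the source model is $e^{K\Lambda(\theta)}$, up to polynomial factors, in the stated parameter range. A general efficient correction guarantee therefore needs more than separated clusters and a correct majority in each.

## Appendix A: Background and Two Lemmas

**Normal approximation.** Let $D(X)=\sup_R|\Pr[X\le R]-\Phi(R)|$. Integration by parts gives $|\mathbb EH(X)-\mathbb EH(g)|\le D(X)\int|H'|$. Esseen's inequality (Feller, 1971, XVI.3) states that, for every $T>0$,
$$D(X)\le\frac1\pi\int_{-T}^T\frac{|\mathbb Ee^{isX}-e^{-s^2/2}|}{|s|}\,ds+\frac4T.\tag{2}$$

Define $\theta'$ by $\cos\theta'=b\cos\theta$, and let $\lambda=\tan\theta'$. Then $\theta\le\theta'\le\theta+2\sigma$ and $\theta'\le\lambda\le C\theta'$. By (1) and rotational symmetry of the planar Gaussian,
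$$\epsilon=\mathbb E\,\Phi(-|a|/\lambda),\qquad \mathbb E\,\Phi(-|g|/\lambda)=\theta'/\pi.\tag{3}$$

**Hermite functions.** Let $h_j$ be the orthonormal Hermite polynomials in $L^2(\varphi)$. Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. The functions
$$\psi_j^s(x)=(\pi s^2)^{-1/4}h_j(\sqrt2x/s)\,e^{-x^2/(2s^2)}$$
form an orthonormal basis of $L^2(\mathbb R)$. Cramér's inequality gives $|\psi_j^s|\le s^{-1/2}$. Since $\psi_j^1$ is a Fourier eigenfunction, it follows that $|\int\psi_j^s|\le\sqrt{2\pi s}$. We use two forms of Mehler's formula:
$$\frac{\varphi_\rho(a,u)}{\varphi(a)\varphi(u)}=\sum_j\rho^jh_j(a)h_j(u),\tag{4}$$
$$\sum_j\varsigma^j\psi_j^\tau(a)\psi_j^s(u)=\frac{\exp\Big(-\frac{(1+\varsigma^2)(a^2/\tau^2+u^2/s^2)-4\varsigma au/(\tau s)}{2(1-\varsigma^2)}\Big)}{\sqrt{\pi\tau s(1-\varsigma^2)}}.\tag{5}$$

For $r\in(0,1)$, set
$$q=e^{-\operatorname{arccosh}(1/r)},\qquad \tau=(1-r^2)^{1/4}.\tag{6}$$
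Then $r=2q/(1+q^2)$, $\tau^2=(1-q^2)/(1+q^2)$ and $1-q\ge\tau^2/2$.

**Lemma A.1.** *There are $c_r\in[\frac12,1]$ and an orthonormal basis $(F_j)$ of $L^2(\varphi)$ such that*
$$\mathbb EF_j\big(\sqrt r\,a+\sqrt{1-r}\,g\big)=c_rq^{j/2}\frac{\psi_j^\tau(a)}{\varphi(a)}\quad\text{for all }a\in\mathbb R,$$
$$\mathbb EF_j(g)=c_rq^{j/2}\int\psi_j^\tau,\qquad \sum_jq^jF_j(u)^2=\frac1{1-q}\quad\text{for all }u\in\mathbb R.$$
*Each $F_j$ is a polynomial of degree $j$ times $e^{-qu^2/(2(1-q))}$.*

*Proof.* Put $s^2=2(1-q)/(1+q)$, $F_j=\psi_j^s/\sqrt\varphi$ and $c_r=((1+q^2)/(4\pi))^{1/4}$. We claim that
$$\frac{\varphi_{\sqrt r}(a,u)}{\sqrt{\varphi(u)}}=c_r\sum_jq^{j/2}\psi_j^\tau(a)\psi_j^s(u).$$
Apply (5) with $\varsigma=\sqrt q$, using $1-r=(1-q)^2/(1+q^2)$ and $\tau^2s^2=2(1-r)$. Both sides equal
$$\frac{(2\pi)^{-3/4}}{\sqrt{1-r}}\exp\Big(-\frac{a^2-2\sqrt r\,au+u^2}{2(1-r)}+\frac{u^2}4\Big).$$
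Integrating the claim against $\psi_j^s(u)/\varphi(a)$ gives the first identity. Averaging it over a standard normal $a$ gives the second. For the third, apply (5) with $\varsigma=q$, $a=u$ and both scales equal to $s$. The result is $\varphi(u)/(1-q)$. ∎

**Lemma A.2.** *Let $H$ be bounded, odd, and nonnegative on $(0,\infty)$. Let $G\sim\mathcal N(0,I_d)$, and let $v$ be uniform and independent of $G$. Among classifiers $h$ that do not depend on $v$, the quantity $\mathbb E[h(G)H(\mu_T^\top G)]$ is maximized by $f_S$.*

*Proof.* Fix $x=u\mu_S+z$ with $z\perp\mu_S$ and $z\ne0$. Then $\mu_T^\top x=u\cos\theta+\sin\theta\,v^\top z$. Since $d\ge4$, the second term has an even density $f$ that is nonincreasing on $[0,\infty)$. Hence
$$\mathbb E_vH(\mu_T^\top x)=\int_0^\infty H(s)\big[f(s-u\cos\theta)-f(s+u\cos\theta)\big]\,ds.$$
This is nonnegative for $u>0$ and nonpositive for $u<0$. ∎

## Appendix B: Proofs for Theorem 3.1

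By increasing $C_0$, we may assume that $K$ and $K\theta$ exceed any fixed constant.

### B.1 The profile

Use (6) with $r=\cos^2\theta+K^{-1}\sin^2\theta$. Then $c\theta\le\tau^2\le C\theta$. On $[\cos^2\theta,r]$, the derivative of $\operatorname{arccosh}(1/x)$ has magnitude at most $C/\theta$. This interval has length at most $\theta^2/K$, so $q^{2K}\le Ce^{-K\Lambda(\theta)}$.

Let $\xi$ follow the $K$-point Gauss quadrature rule for $\mathcal N(0,1)$, with nodes $\xi_k$ and weights $\omega_k$. We use these classical facts (Szegő, 1975):

- The rule is symmetric, has positive weights, and is exact through degree $2K-1$.
- Every even moment of $\xi$ is at most that of $g$, by Markov's remainder formula.
- The nodes satisfy $|\xi_k|\le2\sqrt K$ and are at least $\pi/\sqrt{K+1/2}$ apart.

Define $A^\star$ by
$$a_k=\tau\xi_k,\qquad w_k=\frac{\tau\omega_k\,\varphi(a_k)}{Z\,\varphi(\xi_k)},$$
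where $Z$ makes the weights sum to one. No atom is zero because $K$ is even. The claims about the positions of the atoms follow from the third fact.

Expanding the exponential and comparing even moments gives
$$\mathbb Ee^{\xi^2/2}\le e^{1/2}\,\mathbb Ee^{(1-1/(4K))\xi^2/2}\le e^{1/2}\sqrt{4K}.$$
Therefore
$$\sum_k\frac{Zw_k}{\varphi(a_k)}\le C\tau\sqrt K.\tag{7}$$

Put $\alpha_j=\mathbb Eh_j(a)$ and $\chi(x)=\sum_{j\ge1}\alpha_j^2x^j$. Consider the bounded function
$$u\longmapsto Z\sum_kw_k\frac{\varphi_{\sqrt r}(a_k,u)}{\varphi(a_k)\varphi(u)}-1.$$
Compute its squared $L^2(\varphi)$ norm in the basis $(h_j)$, using (4), and in the basis $(F_j)$, using Lemma A.1. This gives
$$(Z-1)^2+Z^2\chi(r)=c_r^2\sum_jq^j\Big(\sum_k\frac{Zw_k}{\varphi(a_k)}\psi_j^\tau(a_k)-\int\psi_j^\tau\Big)^2.$$

The function $\psi_j^\tau(\tau x)/\varphi(x)$ is a polynomial of degree $j$. By exactness, the terms with $j<2K$ vanish. By (7), each remaining square is at most $C\tau K$. The right side is thus at most
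$$CKq^{2K}/\tau\le CK^2e^{-K\Lambda(\theta)}.$$
Since $e^{-K\Lambda(\theta)}\le K^{-2C_0}$, we obtain
$$|Z-1|\le1/K,\qquad \chi(r)\le CK^2e^{-K\Lambda(\theta)}.\tag{8}$$

### B.2 The noise rate

Taylor's theorem and the moment facts give
$$|\mathbb Ee^{is\xi}-e^{-s^2/2}|\le\frac{2(s^2/2)^K}{K!}\le2(|s|/T)^{2K},\qquad T=\sqrt{2K/e}.$$
By (2), $D(\xi)\le C/\sqrt K$.

Let $H_1(x)=\tau\,\Phi(-\tau|x|/\lambda)\,e^{(1-\tau^2)x^2/2}$. By (3), $Z\epsilon=\mathbb EH_1(\xi)$ and $\theta'/\pi=\mathbb EH_1(g)$. Since $\sin\theta\le\sin(0.49\pi)<1$ and $K\theta$ is large,
$$\tau^2\ge\sqrt{1-1/K}\,\sin\theta\ge\sin^2\theta+K^{-2}\ge\sin^2\theta'.$$
Equivalently, $\tau^2/\lambda^2\ge1-\tau^2$.

The function $\Phi(-x)e^{x^2/2}$ is decreasing, so $H_1$ decreases in $|x|$ and $\int|H_1'|\le\tau$. Hence $|Z\epsilon-\theta'/\pi|\le C\tau/\sqrt K$. Together with (8) and $\sigma\le1/K\le\sqrt{\theta/K}$, this gives the stated estimate for $\epsilon$.

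The mislabeled fraction of any cluster is at most $\Phi(-\gamma/\lambda)$, and $\gamma/\lambda\ge c/\sqrt{K\theta}$. This completes part (a).

### B.3 The query lower bound

By (4), the density of $x$ relative to that of $G\sim\mathcal N(0,I_d)$ is
$$L_v(x)=\sum_kw_k\frac{\varphi_b(a_k,\mu_T^\top x)}{\varphi(a_k)\varphi(\mu_T^\top x)}=\sum_j\alpha_jb^jh_j(\mu_T^\top x).$$
For unit vectors $\mu,\mu'$, we have $\mathbb E[h_j(\mu^\top G)h_l(\mu'^\top G)]=\mathbf 1\{j=l\}(\mu^\top\mu')^j$. With inner products taken under $G$, it follows that
$$\langle L_v-1,L_{v'}-1\rangle=\chi\big(b^2(\cos^2\theta+\sin^2\theta\,v^\top v')\big).$$
This is at most $\chi(r)$ when $|v^\top v'|\le1/K$. In all cases it is at most
$$\chi(b^2)\le\sup L_v\le C\sqrt K/\sigma,$$
by (7) and $\varphi_b(a,s)/\varphi(s)\le1/\sigma$. For fixed $v'$, the spherical cap bound gives $\Pr_v[|v^\top v'|>1/K]\le2e^{-(d-1)/(2K^2)}$.

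Fix a query $\phi$, with mean $p_0$ under $G$ and mean $p_v$ under the target. Let $S_+$ and $S_-$ be the sets of $v$ for which $p_0$ is an invalid answer, split by the sign of $p_v-p_0$. On either set,
$$\operatorname{Var}\phi(G)\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|<2n(p_v-p_0)^2.$$

Let $S$ be one of the two sets, and suppose $\Pr[S]>0$. Average the identity $p_v-p_0=\langle L_v-1,\phi-p_0\rangle$ over $S$ and apply Cauchy–Schwarz. This yields
$$\frac1{2n}\le\big\|\mathbb E[L_v-1\mid v\in S]\big\|^2\le\chi(r)+\frac{C\sqrt K}{\sigma}\cdot\frac{e^{-(d-1)/(2K^2)}}{\Pr[S]}.$$
By (8) and the assumption on $n$, we have $\chi(r)\le1/(4n)$. Since $n\le e^{CK}$ and $d\ge C_0K^3$,
$$\Pr[S_+\cup S_-]\le\frac{Cn\sqrt K}{\sigma}e^{-(d-1)/(2K^2)}\le\frac1\sigma e^{-d/(4K^2)}.$$

Let the oracle answer $p_0$ whenever this is valid, and $p_v$ otherwise. Fix the algorithm's randomness. Answering every query by its Gaussian mean determines at most $Q$ queries and an output $h_0$, none of which depends on $v$. The actual run differs from this one with probability at most $Q\sigma^{-1}e^{-d/(4K^2)}$.

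Finally, $\operatorname{err}(h_0)=\frac12-\frac12\mathbb E_G[h_0(G)H(\mu_T^\top G)]$, where
$$H(s)=\sum_kw_k\operatorname{sign}(a_k)\frac{\varphi_b(a_k,s)}{\varphi(a_k)\varphi(s)}.$$
Pairing $a_k$ with $-a_k$ shows that $H$ satisfies the conditions of Lemma A.2. Hence $\mathbb E_v\operatorname{err}(h_0)\ge\epsilon$, and part (b) follows. ∎

## Appendix C: Proofs for Lemma 3.2

**Part (a).** The first iterate is a positive multiple of $\frac1n\sum_i\tilde y_i'x_i$. Given $a$, the label $\tilde y'$ is independent of $x$, so
$$\mathbb E[\tilde y'x]=b\,\mathbb E\big[|a|\,(1-2\Phi(-|a|/\lambda))\big]\,\mu_T.$$

By (8) and $r\ge\cos^2(0.49\pi)$, the coefficients $\alpha_2$ and $\alpha_4$ are arbitrarily small when $C_0$ is large. Thus $\frac12\le\mathbb Ea^2\le2$ and $\mathbb Ea^4\le4$. The Paley–Zygmund inequality gives $\Pr[|a|\ge\frac12]\ge\frac1{64}$. Since $\lambda\le C$, the coefficient of $\mu_T$ is at least $c$.

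The empirical mean has expected squared error at most $\mathbb E\|x\|^2/n\le(d+1)/n$. Markov's inequality finishes the proof.

**Part (b).** We use the passing test of Section 4. Unions of $K$ slabs in $\mathbb R^d$ have VC dimension $O(Kd\log K)$ (Blumer et al., 1989). So with probability at least $0.99$, all their empirical masses are within $1/8$ of their true masses. On this event, two statements hold.

*(P1) Every $\nu$ within angle $\ell/8$ of $\mu_T$ passes.* Such a $\nu$ has $\nu^\top\mu_S>0$. By (1), each projected cluster has variance at most $\sigma^2+\ell^2/64\le\ell^2/32$. By Chebyshev's inequality, intervals of length $\ell$ around the projected centers have total mass at least $7/8$.

*(P2) Every $\nu$ that passes is within angle $\delta$ of $\mu_T$.* Let $\alpha$ be its angle to $\mu_T$. By (1), $\nu^\top x$ has density at most $1/(\sqrt{2\pi}\sin\alpha)$. Passing therefore forces
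$$\tfrac58\sqrt{2\pi}\,\sin\alpha\le K\ell=\delta.$$
So $\nu$ is within angle $\delta$ of $\mu_T$ or of $-\mu_T$. The condition $\nu^\top\mu_S>0$ excludes the latter, since $\theta+\delta<\pi/2$.

It suffices to test every point of an $\ell/8$-net of the sphere. ∎

## Appendix D: Proofs for Theorem 3.3

**The profile.** Set
$$m=d-1,\quad\beta=m^{-j-1},\quad\Gamma=d^{j+1},\quad\Delta=(\Gamma^2+m+\beta^2)^{-1/2},\quad\sigma=\beta\Delta.$$
Let $A_\infty$ have weights proportional to $\varphi(a)$ on $\Delta(\mathbb Z+\frac12)$. Let $A$ be $A_\infty$ conditioned on $|a|\le\sqrt d$. It has polynomially many atoms, spaced by $\Delta\ge d^j\sigma$. The two distributions differ by $e^{-\Omega(d)}$ in total variation, so we may interchange them in a polynomial-time experiment.

A Riemann sum estimate gives $D(a)=O(\Delta)$. By (1) and the Gaussian identity in (3), a halfspace at angle $\alpha\le\pi/2$ from the target direction has error
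$$\alpha/\pi+O(\Delta).\tag{9}$$
This proves the claim about $\epsilon$.

**Generating samples.** Given $(z,s)$, choose a first coordinate $x_1$ from the set $\{x_1:\Gamma x_1+s\in\mathbb Z+\frac12\}$, giving each point probability $\varphi(x_1)/(2\Gamma)$. These probabilities sum to a number in $[\frac14,\frac34]$. With the remaining probability, discard the sample.

An accepted point $x=(x_1,z)$ has density proportional to $e^{-\|x\|^2/2}$ times the conditional density of $s$ given $z$, evaluated at $\frac12-\Gamma x_1$ modulo one. If $s$ is uniform, $x$ is standard Gaussian. In the CLWE case, its density is proportional to
$$e^{-\|x\|^2/2}\sum_{k\in\mathbb Z+1/2}\exp\Big(-\frac{(k-\Gamma x_1-\sqrt m\,v^\top z)^2}{2\beta^2}\Big).$$
Let $\mu=(\Gamma,\sqrt m\,v)/\sqrt{\Gamma^2+m}$. Each summand equals $\exp(-(\Delta k-b\mu^\top x)^2/(2\sigma^2))$. So this is the marginal of $\mathcal D_\mu$ with profile $A_\infty$. The angle between $\mu$ and the first axis is at most $\sqrt m/\Gamma=o(d^{-j})$.

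**The distinguisher.** Suppose that the excluded algorithm exists. Fix $\mu_S$, and draw $\mu'$ uniformly at angle $\pi\epsilon_0$ from it. Rotate all accepted points so that the first axis goes to $\mu'$. Run the algorithm to obtain $h$. On one fresh rotated point $x$, output one if $h(x)\ne\operatorname{sign}(\mu'^\top x)$.

In the uniform case, the rotated points are Gaussian and independent of $\mu'$. Lemma A.2 with $H=\operatorname{sign}$ shows that the output is one with probability at least $\epsilon_0$.

In the CLWE case, the target direction is within $o(d^{-j})$ of $\mu'$. By (9), $\epsilon=\epsilon_0+o(d^{-j})$, and $\operatorname{sign}(\mu'^\top x)$ has error $o(d^{-j})$. The output is therefore one with probability at most $\epsilon_0-d^{-j}+o(d^{-j})$. This advantage contradicts the assumption. ∎

## Appendix E: Proofs for Theorem 4.1

If $\theta\le\ell/8$, the grid point $\mu_S$ passes by (P1), and (P2) finishes the proof. The query algorithm simply returns $\mu_S$ in this case. We assume from now on that $\theta>\ell/8$.

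Write $t=v^\top x$. For a half-line $I$, put $J(I)=\cot\theta\;\mathbb E[t\,\mathbf 1\{u\in I\}]$. For $0<\eta\le1/e$, call $I$ *$\eta$-informative* if
$$|J(I)|>\eta\max\big\{\sqrt{\Pr[u\in I]},\ \eta\big\}.$$
We first show that an informative half-line exists, and then that one is enough.

### E.1 Without an informative half-line, the source score is nearly Gaussian

**Lemma E.1.** *Suppose that no half-line is $\eta$-informative. Then every $C^1$ function $F$ with $V=\int|F'|<\infty$ satisfies*
$$|\mathbb EF(u)-\mathbb EF(g)|\le C\eta\log^{1/4}(1/\eta)\,\|F\|_{L^2(\varphi)}+C\eta^2V.$$

*Proof.* The variable $g'=u\sin\theta-t\cos\theta$ is standard normal and independent of $\mu_T^\top x$. Moreover, $u=\cos\theta\,\mu_T^\top x+\sin\theta\,g'$. Let $p$ be the density of $u$. Gaussian integration by parts in $g'$ gives
$$J((R,\infty))=\mathbb E[u\mathbf 1\{u>R\}]-p(R),\qquad \cot\theta\;\mathbb E[t\zeta(u)]=\mathbb E[u\zeta(u)-\zeta'(u)],\tag{10}$$
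for every bounded $C^1$ function $\zeta$ whose derivative grows at most linearly.

*Tails.* Let $Y(R)=\sqrt{\Pr[u>R]}$. On the interval of $R\ge0$ where $Y(R)\ge\eta$, (10) gives $p\ge RY^2-\eta Y$. Since $p=-2YY'$, this says $Y'\le-RY/2+\eta/2$. Integrating,
$$Y(R)\le e^{-R^2/4}+\frac\eta2\int_0^Re^{-(R^2-s^2)/4}\,ds\le e^{-R^2/4}+\eta,$$
where we used $R^2-s^2\ge(R-s)^2$. Beyond that interval, $Y<\eta$. By symmetry, for all $R\ge0$,
$$|J((R,\infty))|,\ |J((-\infty,-R))|\le\eta\big(e^{-R^2/4}+\eta\big).\tag{11}$$

*The Stein solution.* Define
$$\zeta(x)=\frac1{\varphi(x)}\int_x^\infty\big(F(s)-\mathbb EF(g)\big)\varphi(s)\,ds,$$
so that $x\zeta(x)-\zeta'(x)=F(x)-\mathbb EF(g)$. Fubini's theorem gives $\zeta=\int F'(R)\zeta_R\,dR$, where
$$\zeta_R(x)=\frac{\Phi(\min\{x,R\})\,\Phi(-\max\{x,R\})}{\varphi(x)}.$$
By monotonicity of the Mills ratio, $\zeta_R$ increases up to $R$ and then decreases, with maximum at most $\sqrt{\pi/2}$. Hence $\zeta$ is bounded and $\int|\zeta'|\le\sqrt{2\pi}\,V$. Gaussian integration by parts also gives
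$$\mathbb E\zeta(g)^2+\mathbb E\zeta'(g)^2=\mathbb E\big(g\zeta(g)-\zeta'(g)\big)^2\le\|F\|_{L^2(\varphi)}^2.$$

*Conclusion.* By symmetry, $\mathbb Et=0$. So (10) implies
$$\mathbb EF(u)-\mathbb EF(g)=\int_0^\infty\zeta'(R)J((R,\infty))\,dR-\int_{-\infty}^0\zeta'(R)J((-\infty,R))\,dR.$$
Put $R_0=2\sqrt{\log(1/\eta)}$. By (11), the absolute value is at most
$$\eta\int_{-R_0}^{R_0}|\zeta'(R)|e^{-R^2/4}\,dR+2\eta^2\int|\zeta'|.$$
By Cauchy–Schwarz, the first integral is at most $C\sqrt{R_0}\,\|\zeta'\|_{L^2(\varphi)}$. ∎

### E.2 An informative half-line in case (a)

Use (6) and Lemma A.1 with $r=b^2\cos^2\theta$, so that $u\overset d=\sqrt r\,a+\sqrt{1-r}\,g$. Here $\tau^2\ge\sin\theta$. The inequality $\operatorname{arccosh}(xy)\le\operatorname{arccosh}x+\operatorname{arccosh}y$ and the bound $\sigma\le1/K$ give $q^{-2K}\le Ce^{K\Lambda(\theta)}$.

Let $f$ be the positive multiple of
$$e^{-x^2/(2\tau^2)}\prod_k(x-a_k)^2$$
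with $\int f^2=1$. Then $f=\sum_{j\le2K}f_j\psi_j^\tau$ with $\sum_jf_j^2=1$. Thus $\sup f\le\sqrt{(2K+1)/\tau}$. Since $f\ge0$, it follows that $\int f\ge\sqrt{\tau/(2K+1)}$.

Define $F=\sum_{j\le2K}f_j\,q^{K-j/2}F_j$. Then $\|F\|_{L^2(\varphi)}\le1$. Since $f$ vanishes on the atoms, Lemma A.1 gives
$$\mathbb EF(u)=0,\qquad \mathbb EF(g)=c_rq^K\int f\ge cq^K\sqrt{\tau/K}.$$
The last identity of Lemma A.1 and Cauchy–Schwarz give
$$|F|\le q^{-K}\sum_j|f_j|\,q^{j/2}|F_j|\le q^{-K}(1-q)^{-1/2}.$$
The function $F$ is a Gaussian times a polynomial of degree at most $2K$, so it has at most $2K+2$ monotone pieces. Hence $\int|F'|\le CKq^{-K}/\tau$.

Take $\eta=c_1\tau q^K/K$, and suppose that no half-line is $\eta$-informative. Apply Lemma E.1 and divide by $q^K\sqrt{\tau/K}$:
$$c\le C\sqrt{\tau/K}\,\big(c_1\log^{1/4}(1/\eta)+c_1^2\big).$$
We have $\log(1/\eta)\le CK+\log(1/(c_1\tau))$ and $\tau\le1$. The inequality therefore fails for a small absolute constant $c_1$. So an $\eta$-informative half-line exists with
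$$\eta^{-2}\le CK^2\theta^{-1}e^{K\Lambda(\theta)}.\tag{12}$$

### E.3 An informative half-line in case (b)

Suppose that no half-line is $\eta$-informative. Applying Lemma E.1 to smooth monotone approximations of indicators gives $D(u)\le C\eta\log^{1/4}(1/\eta)$. Also $\Pr[|u|>M+s]\le2e^{-s^2/2}$. Splitting the next integral at $|R|=M+2\sqrt{\log(1/\eta)}$ yields
$$\int|\Pr[u\le R]-\Phi(R)|\,dR\le CM\eta^{3/4}.$$
Hence $|\mathbb Ee^{isu}-e^{-s^2/2}|\le CM\eta^{3/4}|s|$. Since $u\overset d=\cos\theta'\,(a+\lambda g)$ and $\cos\theta'\ge c$,
$$|\mathbb Ee^{isa}-e^{-s^2/2}|\le CM\eta^{3/4}|s|\,e^{\lambda^2s^2/2}.$$

Apply (2) with $T=\sqrt{\log(1/\eta)}/\lambda$, and then (3):
$$|\epsilon-\theta'/\pi|\le D(a)\le\frac{CM\eta^{1/5}}{\theta'}+\frac{C\theta'}{\sqrt{\log(1/\eta)}}.$$
Choose
$$\eta=c_\iota\big(\theta/(2M)\big)^{10},\tag{13}$$
with $c_\iota$ small enough that the right side is below $\iota\theta'/\pi$. Then $\pi\epsilon>(1-\iota)\theta$, contrary to the hypothesis. So an $\eta$-informative half-line exists for this $\eta$.

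### E.4 Recovering the direction

Fix an $\eta$-informative half-line $I$. Put $P=\max\{\Pr[u\in I],\eta^2\}$ and $m_I=\mathbb E[z\mathbf 1\{u\in I\}]$. The component of $x$ orthogonal to $\mu_S$ and $v$ is standard Gaussian and independent of $(u,t)$. Therefore
$$m_I=\tan\theta\,J(I)\,v,\qquad \|m_I\|>\theta\eta\sqrt P.$$

**With samples.** Write $t=ba\sin\theta+t_0$, where $t_0$ is a centered Gaussian of variance at most one. For $L=4\log(1/\eta)$,
$$\mathbb E[t_0^2\mathbf 1\{u\in I\}]\le LP+\mathbb E(t_0^2-L)_+\le LP+4\eta^2.$$
It follows that
$$\frac{\mathbb E\|\hat m_I-m_I\|^2}{\|m_I\|^2}\le\frac{C\big(d+M^2+\log(1/\eta)\big)}{n\theta^2\eta^2}.$$
By (12) or (13), and since $\theta>\delta/(8K)$, the assumed sample size makes this at most $0.01(\ell/64)^2$.

So with probability at least $0.99$, the normalized vector $\hat m_I$ is within distance $\ell/32$ of $\pm v$. The circle in Step 2 then has a point within angle $\ell/16$ of $\mu_T$, and hence a grid point within angle $\ell/8$. That point passes by (P1), and the output is within angle $\delta$ by (P2). Both properties hold uniformly over directions, so the same sample can be used for all steps.

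**With queries.** Knowing $A$, $\sigma$ and $\theta$ determines $I$ and the sign of $J(I)$. Put $B=M+2\sqrt{\log n}$. For each coordinate $z^{(k)}$ of $z$ and each sign, query
$$\mathbf 1\{u\in I\}\,\min\{(\pm z^{(k)})_+,B\}/B.$$
Each query has mean at most $P$, and $nP\ge1$, so its tolerance is at most $\sqrt{P/n}$. Given $a$, each coordinate is Gaussian with variance at most one and mean at most $M$ in magnitude. Truncation therefore changes each coordinate of $m_I$ by at most $n^{-2}$.

The answers thus estimate $m_I$ within $3B\sqrt{dP/n}$, which is at most $\delta\|m_I\|/4$ for the stated $n$. Normalizing with the known sign gives $\hat v\perp\mu_S$ with $\|\hat v-v\|\le\delta/2$, after projecting the estimate onto $\mu_S^\perp$. The vector $\cos\theta\,\mu_S+\sin\theta\,\hat v$ is within angle $\delta$ of $\mu_T$. ∎
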